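# Transmission rate of the event-triggered distributed Bayes filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the event-triggered distributed Bayes filter of Battistelli, Chisci, Gao and Selvi transmits when its Kullback-Leibler threshold $\tau$ is large. The system is linear-Gaussian and collectively observable, and the network is strongly connected. Let $h$ be the sum of the log-moduli of the unstable eigenvalues. Suppose that $h>0$, that the flattening parameter is fixed, and that the unit-circle modes satisfy a structural condition, which is automatic when they are semisimple. Then every node, with or without a sensor, transmits divergence at the rate $h+O(\log\tau/\tau)$. Its message rate is of order $1/\tau$ and at most $(h+o(1))/\tau$. For decoupled blocks of integrators, each seen by a sensor entirely or not at all, the network message rate without flattening is $\exp(-2\tau/\nu+O(\tau^{2/3}))$, where $\nu$ is an explicit integer. Finally, a two-node example shows that the flattening required by the original stability theorem can raise the rate to order at least $1/\log\tau$.

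## I. Introduction

In *distributed state estimation* (DSE), the nodes of a sensor network track a common state by exchanging data with their neighbors. Consensus on posteriors [2] does this with guaranteed stability under collective observability and strong connectivity. Since every broadcast costs energy, it is often combined with an *event-triggered* (ET) test that suppresses uninformative messages.

In [3], a node transmits when its mean or covariance departs from the prediction of its last message. A robust version is given in [4]. In [1], the two comparisons are replaced by a single threshold $\tau$ on the *Kullback-Leibler divergence* (KLD), a criterion used earlier for a single sensor in [5]. The densities of silent neighbors are flattened by a factor $1+\delta$, and linear-Gaussian stability is proved for $\delta\ge\delta^*(\tau)$, where $\delta^*(\tau)\sim2\tau$. In [1], [3] and [4], the saving in communication is assessed by simulation.

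Analytical rates are available for other schemes. In [6], they are computed for stochastic triggers reporting to a fusion center. In [7], conservative bounds are obtained for a distributed trigger acting on covariances only. In [8], a decaying rate is proved for the estimation of a static parameter. These results do not cover the filter of [1], in which the schedule depends on the data and one message can provoke others. To our knowledge, the order of its rate in $\tau$ has not been determined.

The trigger of [1] assigns to each message a size in nats. This paper asks: *how many nats does a node send per unit time, and in how many messages?* One might expect the answer to depend on the graph, because consensus sends the same information repeatedly around its cycles. We prove the following for linear-Gaussian, collectively observable systems on strongly connected networks, as $\tau\to\infty$. Put
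$$h=\sum_{|\lambda_j(A)|>1}\log|\lambda_j(A)|,$$
where $A$ is the system matrix.

- Let $h>0$, let $\delta$ be fixed, and let condition A3 below hold for the unit-circle modes. Then each node sends $h+o(1)$ nats per unit time, whatever the graph, the weights and the number of consensus steps. Its message rate is of order $1/\tau$, and is asymptotic to $h/\tau$ if it can observe the state alone (Theorem 1).
- For the decoupled kinematic models of A4, with $\delta=0$, the network rate is $e^{-2\tau/\nu+o(\tau)}$. Here $\nu$ is the largest sum of squared lengths of the Jordan chains seen by one sensor (Theorem 2).
- With $\delta=\delta^*(\tau)$, the rate can be at least $c/\log\tau$, even for a system whose rate with $\delta=0$ is exponentially small (Theorem 3).

The quantity $h$ and the telescoping of entropies that produces it are familiar from data-rate theorems [9]. The work here is to show that echoes, loss of information in fusion, and data-dependent selection add nothing to leading order. Ages of information appear in [10], where they are part of an observer design. Covariance upper bounds along paths of the graph appear in [2], [11]. We need two-sided bounds that are uniform over all schedules.

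Section II recalls the filter. Section III relates covariances to ages of information, and Section IV bounds the errors. Section V proves the rate laws, Section VI examines flattening, and Section VII concludes.

## II. Distributed state estimation with event-triggered consensus

Consider $N\ge2$ nodes with in-neighbor sets $\mathcal N_i$, and the system
$$x_{k+1}=Ax_k+w_k\in\mathbb R^n,\qquad y^i_k=H^ix_k+v^i_k .$$
The initial state and the zero-mean noises are independent and Gaussian, with positive definite covariances $P_0,Q,R^i$. A communication node has $H^i=0$. The weights $\pi_{i,j}$, $j\in\mathcal N_i\cup\{i\}$, are positive and sum to one.

A Gaussian density has mean $\hat x$, covariance $P$ and information pair $(\Omega,q)=(P^{-1},P^{-1}\hat x)$. Each node holds a *local* density $p^i$ and a *reference* density $\bar p^i$. Both start from the prior, that is, the law of $x_0$.

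---

**Algorithm 1** (linear-Gaussian form of Algorithm 2 of [1]). At time $k$, node $i$ performs:

1. **Correction.** Obtain $p^i_{k,0}$ from $p^i_{k|k-1}$ and $y^i_k$ by the Kalman update.
2. **Consensus.** For $\ell=0,\dots,L-1$:
   - If $D(p^i_{k,\ell}\|\bar p^i_{k,\ell})>\tau$, broadcast $p^i_{k,\ell}$ and set $\bar p^i_{k,\ell+1}=p^i_{k,\ell}$. Otherwise set $\bar p^i_{k,\ell+1}=\bar p^i_{k,\ell}$.
   - Set $(\Omega,q)^i_{k,\ell+1}=\pi_{i,i}(\Omega,q)^i_{k,\ell}+\sum_{j\in\mathcal N_i}\omega_j(\bar\Omega,\bar q)^j_{k,\ell+1}$. Here $\omega_j=\pi_{i,j}$ if $j$ has just broadcast, and $\omega_j=\pi_{i,j}/(1+\delta)$ otherwise.
3. **Prediction.** Propagate $p^i_{k,L}$ to $p^i_{k+1|k}$, and $\bar p^i_{k,L}$ to $\bar p^i_{k+1,0}$.

---

With $\|f\|_X^2=f^\top Xf$, the KLD is
$$D(p\|\bar p)=\Lambda+\tfrac12\big[\operatorname{tr}(\bar\Omega P)-n\big]+S,\qquad \Lambda=\tfrac12\log\frac{\det\bar P}{\det P},\quad S=\tfrac12\|\hat x-\bar x\|^2_{\bar\Omega}. \tag{1}$$
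We call $\Lambda$ the *gain* and $S$ the *surprise*. The number $1+\delta^*(\tau)$ of [1] is the larger root of $\lambda-\log\lambda-1=2\tau$.

Let $M_i(k)$ count the messages of node $i$ before time $k$, and let $I_i(k)$ be the sum of the divergences that triggered them. The symbols $r_i$, $\Phi_i$ and $r$ denote arbitrary limit points, as $k\to\infty$, of
$$\mathbb EM_i(k)/k,\qquad \mathbb EI_i(k)/k,\qquad \textstyle\sum_i\mathbb EM_i(k)/k .$$

Positive constants $c,C$ may depend on the model, the network, $L$ and $\delta$. They never depend on $\tau$, on time or on the realization. The notation $X\asymp Y$ means $cY\le X\le CY$.

Put $B=A^\top$, and let $F_s=\sum_{j<n}\operatorname{range}\big(B^j(H^s)^\top\big)$ be the $B$-invariant space of functionals observable by node $s$. The KLD does not depend on coordinates, so we take $A$ block diagonal with respect to $\mathbb R^n=E_-\oplus E_0\oplus E_+$. These subspaces carry the eigenvalues of modulus $<1$, $=1$ and $>1$, respectively.

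Assumptions A1 and A2 are in force throughout. A3 is used only where stated.

**A1.** (Collective observability.) $\sum_sF_s=\mathbb R^n$.

**A2.** The graph is strongly connected.

**A3.** For every $s$ and every sum $G$ of some of the spaces $F_j$, the space $F_s\cap G\cap E_0$ has a $B$-invariant complement in $F_s\cap E_0$.

A3 is void when $A$ has no eigenvalue on the unit circle. It holds for all sensors when those eigenvalues are semisimple. It also holds for the linear tracking model of [1].

## III. Covariances and ages of information

Every density other than the prior is computed from *parents* by a correction, a fusion or a prediction. We regard a reference as having one parent, namely the last message or the prior, from which it arises by a single prediction of *length* $m\ge0$. Expanding parents recursively gives the finite *tree* of a density.

With $Q_m=\sum_{j<m}A^jQB^j$, the three operations satisfy the standard identities
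$$\begin{aligned}
\|f\|^2_{P^+}&=\min_g\big\{\|f-(H^s)^\top g\|_P^2+\|g\|^2_{R^s}\big\},\\
\|f\|^2_{P^+}&=\min\Big\{\textstyle\sum_j\omega_j^{-1}\|f_j\|^2_{P_j}:\sum_jf_j=f\Big\},\\
\|f\|^2_{P^+}&=\|B^mf\|_P^2+\|f\|^2_{Q_m}.
\end{aligned}\tag{2}$$
The fusion weights, including $\pi_{i,i}$, are at least $c$ and sum to at most one.

For a density $p$ at time $k$, the *stamp* $t_s$ is the largest $t$ such that $p^s_{t,0}$ occurs in its tree, or $0$ if there is none. The *ages* are $a_s=k-t_s$. Put $|f|_a^2=\sum_{j=0}^a|B^jf|^2$, and define the matrix $\Sigma_{\mathbf a}$ by
$$\|f\|^2_{\Sigma_{\mathbf a}}=\min\Big\{\textstyle\sum_s|f_s|^2_{a_s}: f_s\in F_s,\ \sum_sf_s=f\Big\}.$$

**Proposition 1.** The following hold for every transmission schedule and every density.

(i) $P\ge cI$. Moreover, $\|f\|_{P^s_{k,0}}\le C|f|$ for $f\in F_s$.

(ii) $P\le C\Sigma_{\mathbf a}$. There is a constant $d$ such that this bound survives when the covariances at depth $d$ of the tree are replaced by arbitrary positive definite matrices and $P$ is recomputed.

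(iii) Under A3, $P\ge c\Sigma_{\mathbf a}$.

*Proof:* (i) A prediction of positive length gives $\Omega\le Q^{-1}$. A correction adds a bounded matrix, and a fusion preserves a common upper bound. Hence $P\ge cI$.

For $f_0=f\in F_s$, choose $g_0,\dots,g_{n-1}$, linear in $f$, such that $f_{j+1}=B(f_j-(H^s)^\top g_j)$ gives $f_n=0$. This is possible because $B^{n-1}f\in F_s$. Apply (2) backward along the local densities of $s$, for $n$ instants or until the prior is reached. This gives the second bound using only a bounded number of edges of the tree.

(ii) Fix $s$. We first find a path of bounded length from $p$ to $p^s_{t_s,0}$ or, if this density is absent from the tree, to the prior.

In the first case, call a density *marked* if its tree contains $p^s_{t_s,0}$. The first marked local density of a node $i\ne s$ arises from fusion with a marked reference of some in-neighbor $j(i)$. That node had a marked local density strictly earlier, and all its later references are marked. Thus at most four edges lead from any marked local density of $i$ to a marked local density of $j(i)$.

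The nodes $i,j(i),j(j(i)),\dots$ are distinct, so at most $N-1$ such moves lead to a marked local density of $s$. By maximality of $t_s$, it is within $L+1$ edges of $p^s_{t_s,0}$.

In the second case, make the same four-edge moves backward along a shortest directed path from $s$ to the node holding $p$. They cannot reach a message of $s$, so they meet the prior.

In both cases the prediction lengths on the path add up to $a_s$. By (2) and (i), $\|f\|_P\le C|f|_{a_s}$ for $f\in F_s$. The triangle inequality gives $P\le C\Sigma_{\mathbf a}$. Take $d$ larger than the total length of every path used, including the one in (i).

(iii) Put $G_j=\sum_{s:a_s\le j}F_s$ and $\psi(f)^2=\sum_{j\ge0}\operatorname{dist}(B^jf,G_j)^2$. We claim that
$$\|f\|_P^2\ge\lambda_{\min}(Q)\,\psi(f)^2 .\tag{3}$$
The prior has $\psi=0$, and each operation in (2) preserves (3):

- A one-step prediction has $\psi^+(f)^2=|f|^2+\psi(Bf)^2$.
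- A correction at $s$ has $\psi^+\le\psi$, and $\psi^+$ vanishes on $F_s$.
- A fusion has $\psi^+\le\psi_j$ for each parent. Hence $\psi^+(\sum f_j)^2\le\sum\omega_j^{-1}\psi_j(f_j)^2$ by Cauchy-Schwarz.

By (i) and (3), it suffices to bound $\|f\|^2_{\Sigma_{\mathbf a}}$ by a multiple of $\|f\|_*^2=|f|^2+\psi(f)^2$.

Let $G$ be as in A3, let $f\in F_s+G$, and let $a\ge0$. There is $f'\in F_s$ with $f-f'\in G$ and
$$|f'|_a^2\le C\sum_{j=0}^a\operatorname{dist}(B^jf,G)^2. \tag{4}$$
Indeed, invariant subspaces split along $E_-,E_0,E_+$, so these can be treated separately.

- On $E_-$, choose $f'$ with $|f'|\le C\operatorname{dist}(f,G)$, and use $|f'|_a\le C|f'|$.
- On $E_+$, make that choice for $B^af$, pull it back by $B^{-a}$, and use $|f'|_a\le C|B^af'|$.
- On $E_0$, choose $f'$ in the complement given by A3. This complement contains every $B^jf'$, and $\operatorname{dist}(\cdot,G)$ is a norm on it.

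Number the nodes so that $a_1\le\dots\le a_N$. For $f\in F_1+\dots+F_s$, apply (4) with $G=F_1+\dots+F_{s-1}$ and $a=a_s$. We have $G_j\subseteq G$ for $j<a_s$. The last term of (4) is at most $C$ times the preceding one, or at most $|f|^2$ if $a_s=0$. Hence $|f'|_{a_s}\le C\|f\|_*$.

Also $\|f'\|_*^2\le2|f'|^2_{a_s}$, so $\|f-f'\|_*\le C\|f\|_*$. Applying this for $s=N,\dots,1$ yields the required decomposition. ∎

Under A3, Proposition 1 has two consequences. First, a node's reference has ages at least as large as those of its local density. At every triggering test, therefore,
$$P\le C\bar P. \tag{5}$$

Second, put $\phi(p)=\frac12\log\det P$. If a reference $\bar p$ is the $m$-step prediction of $p$, then
$$mh-C\le\phi(\bar p)-\phi(p)\le mh+C\log(m+2). \tag{6}$$
For the lower bound, $\Sigma_{\mathbf a}$ is block diagonal along $E_-,E_0,E_+$ and nondecreasing in $\mathbf a$. On $E_+$ it satisfies $\Sigma_{\mathbf a+m}\ge A^m\Sigma_{\mathbf a}B^m$.

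For the upper bound, let $m\ge1$. Since $P\ge cI$,
$$\det\bar P/\det P=\det Q_m\,\det(P^{-1}+B^mQ_m^{-1}A^m)\le C\det Q_{m+1}.$$
Finally, $Q_m\asymp\sum_{j<m}A^jB^j$. Factoring out $A^{m-1}$ on $E_+$ gives
$$ce^{2hm}\le\det Q_m\le Cm^Ce^{2hm}. \tag{7}$$

## IV. Stability analysis

Let $\kappa_i\le N$ be the least size of a set $\mathcal J\ni i$ such that $\sum_{j\in\mathcal J}F_j=\mathbb R^n$ and every node of $\mathcal J$ has a directed path to $i$ within $\mathcal J$.

**Proposition 2.** For all $i$ and $k$, $\log\det\bar P^i_{k,1}\le2\kappa_i\tau+C$. All covariances of Algorithm 1 are at most $Ce^{2N\tau}I$.

*Proof:* We may assume $k\ge N$, since earlier covariances are bounded by a constant. List a smallest set $\mathcal J$ as $j_1=i,j_2,\dots$, by increasing distance $d_l$ to $i$ within $\mathcal J$. Let $X_l,Y_l$ be the information matrices of the $d_l$-step predictions of $p^{j_l}_{k-d_l,0}$ and $\bar p^{j_l}_{k-d_l,1}$.

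The divergence between these two densities is at most $\tau$, and prediction cannot increase it. If $\lambda$ ranges over the eigenvalues of $Y_lX_l^{-1}$, then (1) gives
$$\log\det(I+Y_l^{-1}X_l)=\sum\log(1+1/\lambda)\le\sum(\lambda-\log\lambda)\le2\tau+n .$$

Put $Z_0=Y_1$ and $Z_l=Z_{l-1}+X_l$. For $l\ge2$, the reference of $j_l$ is fused at time $k-d_l$ by some $j_{l'}$ with $d_{l'}=d_l-1$. By (2), $X_{l'}\ge cY_l$. Thus $Z_{l-1}\ge cY_l$ for every $l$, and
$$\log\det Z_l-\log\det Z_{l-1}\le2\tau+C .$$
By Proposition 1(i), $f^\top X_l^{-1}f\le C|f|^2$ on $F_{j_l}$. These spaces span $\mathbb R^n$, so $Z_{\kappa_i}\ge cI$. Summing over $l$ proves the first claim.

Together with $\bar P^i_{k,1}\ge cI$, it gives $\bar P^i_{k,1}\le Ce^{2N\tau}I$. Every node fuses such a reference at every instant, so (2) extends the bound to all densities. ∎

If $\bar p^i_{k,1}$ is a prediction of length $m\ge1$, it follows that
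$$\log\det Q_m\le2\kappa_i\tau+C. \tag{8}$$
The other references of $i$ have length at most one more than the largest such $m$.

We turn to the normalized errors $u=\Omega^{1/2}(\hat x-x_k)$. The *noise vectors* are
$$\zeta_{t,m}=Q_m^{-1/2}(x_{t+m}-A^mx_t),\qquad (R^s)^{-1/2}v^s_t,\qquad P_0^{-1/2}(\mathbb Ex_0-x_0).$$
They are located at $[t,t+m]$, $\{t\}$ and $\{0\}$, and we assign them lengths $m\ge1$, $1$ and $1$. For fixed indices, each is standard Gaussian.

Every operation has the form
$$u=\textstyle\sum_jK_ju_j+K_0\zeta,\qquad\|K_0\|\le1,$$
where $j$ runs over the parents. The gains are as follows.

- For a fusion, $K_j=\omega_jP^{1/2}\Omega_j^{1/2}$ and $K_0=0$.
- For a correction, $K_1=P^{1/2}\Omega_1^{1/2}$ and $K_0=P^{1/2}(H^s)^\top(R^s)^{-1/2}$.
- For a prediction, $K_1=\Omega^{1/2}A^mP_1^{1/2}$ and $K_0=-\Omega^{1/2}Q_m^{1/2}$.

Expanding over the vertices $z$ of the tree gives
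$$u=\textstyle\sum_z\Gamma_z\xi_z,\qquad|\xi_z|\le|\zeta_z|. \tag{9}$$
Here $\xi_z$ is the noise term at $z$, and $\Gamma_z$ is the product of the gains on the path to $z$.

**Proposition 3.** Every operation satisfies $|\sum_jK_ju_j|\le\max_j|u_j|$ for arbitrary vectors $u_j$. Under A3, there is $\gamma<1$, independent of $\tau$ and of the schedule, such that for arbitrary vectors $\xi_z$,
$$\Big|\sum_{\operatorname{depth}(z)=j}\Gamma_z\xi_z\Big|\le C\gamma^j\max_z|\xi_z| .$$

*Proof:* Place vectors of norm at most one at depth $j$, and zero at shallower leaves. Propagate them toward the root without noise, and write $\epsilon=\Omega^{1/2}u$. Fix $\eta\in(0,1)$. Let $\Omega'$ denote the information matrices recomputed after multiplying those at depth $j$ by $\eta$. We show that
$$(1-\eta)\epsilon\epsilon^\top\le\Omega-\Omega' \tag{10}$$
at all vertices of depth at most $j$.

This is clear at depth $j$ and at the shallower leaves. A correction changes neither side. A fusion preserves (10) by Cauchy-Schwarz. For a prediction of length $m\ge1$,
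$$\|x\|^2_{\Omega^+}=\min_y\big\{\|y\|_\Omega^2+\|x-A^my\|^2_{Q_m^{-1}}\big\}.$$
The minimizer $y=PB^m\Omega^+x$ satisfies $x^\top\epsilon^+=y^\top\epsilon$. Using the same $y$ for $\Omega'$ gives $x^\top(\Omega^+-\Omega'^+)x\ge y^\top(\Omega-\Omega')y$. This proves (10).

Taking $j=1$ and $\eta\to0$ gives the first claim. For $j=d$, Proposition 1(ii) and (iii) give $\Omega'\ge c\Omega$ at the root, uniformly in $\eta$. Hence $|u|^2\le1-c$ there. Iterating over layers of depth $d$ completes the proof. ∎

The contraction is per edge of the tree, however long the silence represented by that edge. Suppose that A3 holds and that all prediction lengths are at most a deterministic $T\ge1$. For $\mu\ge1$, let $\mathcal E_k(\mu)$ be the event that, for every $j\ge0$, all noise vectors located in $[k-(j+1)T,k]$ satisfy $|\zeta|^2\le(j+1)\mu$.

There are at most $C(j+1)^2T^2$ such vectors, and they include those at depth $j$ under any schedule. A union bound and Proposition 3 give
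$$\Pr\big(\mathcal E_k(\mu)^c\big)\le CT^2e^{-\mu/4},\qquad V_k\le C\mu\ \text{ on }\mathcal E_k(\mu), \tag{11}$$
where $V_k$ is the largest $|u|^2$ among the densities at time $k$.

The stability theorem of [1] does not cover fixed $\delta$ and large $\tau$, so we record that this regime is stable.

**Proposition 4.** For all $\tau>0$ and $\delta\ge0$, the estimation errors are uniformly bounded in mean square. If all eigenvalues of $A$ have modulus less than one, then $r\le Ce^{-c\tau}$ for each fixed $\delta$.

*Proof:* By Proposition 2, a one-step prediction has $K_1K_1^\top=I-\Omega^{1/2}Q\Omega^{1/2}\le\gamma_\tau^2I$ for some $\gamma_\tau<1$. Let $U_k$ be the largest $|u|$ among all $p^i_{k,0}$ and $\bar p^i_{k,0}$. The first part of Proposition 3 gives
$$U_{k+1}\le\gamma_\tau U_k+|\zeta_{k,1}|+\max_s|(R^s)^{-1/2}v^s_{k+1}| .$$
Hence $U_k$ is sub-Gaussian uniformly in $k$. The covariances are bounded, so the first claim follows.

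If $A$ is stable, Proposition 1 gives $P\asymp I$. Then $\gamma_\tau$ can be chosen independent of $\tau$, and every tested divergence is at most $C(1+U_k^2)$. The second claim follows. ∎

## V. Transmission rate analysis

### A. The unstable case

**Theorem 1.** Suppose that A1-A3 hold and $h>0$. Fix $\delta\ge0$. For all sufficiently large $\tau$ and every node $i$,
$$|\Phi_i-h|\le C\frac{\log\tau}{\tau},\qquad \frac{h}{\kappa_i\tau+C}\le r_i\le\frac{h}{\tau-C\log\tau}.$$
In particular, $\tau r_i\to h$ if $(A,H^i)$ is observable.

*Proof:* By (7) and (8), node $i$ is never silent for more than $(\kappa_i\tau+C)/h$ instants. This proves the lower bound on $r_i$, and allows $T=C\tau$ in (11). Integrating (11) over $\mu\ge12\log\tau$ gives
$$\mathbb E(V_k-C\log\tau)^+\le C/\tau. \tag{12}$$

Let $p_1,\dots,p_M$ be the messages of $i$ before time $k$, and let $p_0$ be the prior. Let $\bar p_l$ be the reference against which $p_l$ was tested, which is a prediction of $p_{l-1}$. The gains telescope, and (6) gives
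$$\sum_{l=1}^M\Lambda_l=\sum_{l=1}^M\big[\phi(\bar p_l)-\phi(p_{l-1})\big]+\phi(p_0)-\phi(p_M)=hk+O(M\log\tau+\tau).$$
Here we used Proposition 2 to bound $\phi(p_M)$.

By (1) and (5), a message at time $t$ has $|D-\Lambda|\le C(1+V_t)$. A node sends at most $L$ messages per instant, so (12) yields
$$|\mathbb EI_i(k)-hk|\le C\log\tau\;\mathbb EM_i(k)+Ck/\tau+C\tau. \tag{13}$$
Since $I_i(k)\ge\tau M_i(k)$, we get $r_i(\tau-C\log\tau)\le h+C/\tau$. This is the upper bound on $r_i$, after enlarging $C$. Substituting it in (13) gives the estimate of $\Phi_i$. ∎

Thus a relay far from every sensor sends, to leading order, as many nats as a node measuring the whole state, and no more messages.

### B. The kinematic case

Tracking models usually have $h=0$. We consider the following class.

**A4.** All eigenvalues of $A$ equal one. The matrices $A,Q,P_0$ and $(H^i)^\top(R^i)^{-1}H^i$ are block diagonal with a common partition. For each block, each node either *sees* it, meaning that the block is observable from its measurements, or is *blind* to it, meaning that its measurements do not depend on the block.

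Each $F_s$ is then a sum of blocks, so A3 holds. Let $\nu_b$ be the sum of the squared lengths of the Jordan chains in block $b$, and put
$$\nu=\max_i\sum_{b\text{ seen by }i}\nu_b .$$
In this subsection A4 holds, $\delta=0$, and $\tau$ is large.

Take Jordan coordinates in each block. On a chain of length $m$, let $\Delta_\alpha=\operatorname{diag}(\alpha^{m-1/2},\dots,\alpha^{3/2},\alpha^{1/2})$. For $1\le\alpha\le\alpha'$ and $|j|\le2\alpha$,
$$\|\Delta_{\alpha'}^{-1}\Delta_\alpha\|^2\le\frac{\alpha}{\alpha'},\qquad\|\Delta_\alpha^{-1}(A-I)\Delta_\alpha\|\le\frac1\alpha,\qquad\|\Delta_\alpha^{-1}A^j\Delta_\alpha\|\le C. \tag{14}$$
Also $Q_\alpha\asymp\Delta_\alpha^2$. Indeed, on each chain $\Delta_\alpha^{-1}(\sum_{j<\alpha}A^jB^j)\Delta_\alpha^{-1}$ tends to the Gram matrix of the monomials $t^l/l!$ on $[0,1]$.

All covariances are block diagonal. In block $b$, define the stamp of a density as the largest $t_s$ over nodes $s$ that see $b$. Let $\alpha$ be one plus the corresponding age. Proposition 1 gives
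$$P_b\asymp\Delta_\alpha^2,\qquad\Lambda_b=\frac{\nu_b}2\log\frac{\bar\alpha}{\alpha}+O(1). \tag{15}$$

By (8) and Proposition 2, all prediction lengths and all values of $\alpha$ are at most $T=e^{C\tau}$. Call time $k$ *regular* if $\mathcal E_k(\tau^2)$ holds. By (11), a time is irregular with probability at most $e^{-c\tau^2}$, and $|u|\le C\tau$ at regular times.

We need a finer error bound. Fix a block and a term of (9). List the values of $\alpha$ on the path to $z$, followed by the length of $\zeta_z$. Let $\rho_z$ be the smallest entry of this list divided by the largest.

By (14) and (15), the gain between consecutive entries $\alpha,\alpha'$ has squared norm at most $C\min(\alpha/\alpha',\alpha'/\alpha)$ in this block. This includes the final noise gain, because a correction either has $\alpha=1$ or leaves the block unchanged. A term at depth $j$ therefore has block norm at most $C^{j+1}\rho_z^{1/2}|\zeta_z|$.

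At a regular time, Proposition 3 bounds the sum of all terms deeper than $j_0=\lceil C\log\tau\rceil$ by one. There are at most $\tau^C$ other terms. Hence, for a suitable constant $C_1$, those with $\rho_z\le\tau^{-C_1}$ also contribute at most one. Applying Proposition 3 to the rest gives, at regular times,
$$|u_b|\le2+C\max\big\{|\zeta_z|:\operatorname{depth}(z)\le j_0,\ \rho_z>\tau^{-C_1}\big\}. \tag{16}$$

The next result shows that old information cannot cause many surprises. Its residual potential is of the kind used for push algorithms [12].

**Proposition 5.** Fix a node, a block $b$ and a stamp $\theta$. Consider the messages of this node, sent at regular times, for which the local and reference densities both have stamp $\theta$ in $b$. At most $C\tau^2$ of them have $S_b>1$.

*Proof:* We work in block $b$, and ignore the at most $L$ messages at time $\theta$. Regard the local and reference densities as the contents of $2N$ *slots*. The stamp of each slot is nondecreasing. The remaining messages therefore fall into $O(\tau)$ periods, on each of which:

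- the set $\mathcal R$ of slots with stamp at most $\theta$ is constant;
- $\alpha\le1+k-\theta<2\alpha$ for a fixed $\alpha$.

Start a period at its first message under consideration, at time $k_1$, and put $x^\circ_k=A^{k-k_1}x_{k_1}$. During the period, slots in $\mathcal R$ use no measurement of the block and no slot outside $\mathcal R$. By regularity of $k_1$ and Proposition 3, they keep $\|\hat x-x^\circ_k\|_\Omega\le C\tau$. Hence the vectors
$$X=\big(\Delta_\alpha\Omega\Delta_\alpha,\ \tau^{-1}\Delta_\alpha\Omega(\hat x-x^\circ_k)\big)$$
attached to these slots are bounded by $C$.

For these slots, (14) and (15) give $P^{-1/2}AP^{1/2}=I+O(1/\alpha)$ and $P^{-1/2}QP^{-1/2}=O(1/\alpha)$. Since $P^+\asymp P$, also $P^{1/2}\Omega^+P^{1/2}=I+O(1/\alpha)$. Thus a one-step prediction changes each $X$ by $O(1/\alpha)$. There are at most $\alpha$ such steps in the period.

Since $\delta=0$, a fusion or a transmission replaces one $X_\sigma$ by $\sum_{\sigma'}\Theta_{\sigma\sigma'}X_{\sigma'}$, where $\Theta$ is a fixed stochastic matrix on the slots. By A2 it is irreducible. Simultaneous transmissions can be carried out one at a time, and so can simultaneous fusions.

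Let $\mathcal U\subseteq\mathcal R$ consist of the slots whose rows of $\Theta$ are supported in $\mathcal R$. These are the only slots of $\mathcal R$ that can be replaced during the period. The local slot of a node that sees $b$ is outside $\mathcal U$, so the restriction $\Theta_{\mathcal U}$ has spectral radius less than one. Put
$$\varpi^\top=\mathbf 1^\top(I-\Theta_{\mathcal U})^{-1},\qquad\Xi_\sigma=(\Theta X)_\sigma-X_\sigma .$$

Replacing slot $\sigma$ moves it by $\Xi_\sigma$. It lowers the potential $\sum_{\sigma'\in\mathcal U}\varpi_{\sigma'}|\Xi_{\sigma'}|$ by at least
$$\Big(\varpi_\sigma-\sum_{\sigma'\in\mathcal U}\varpi_{\sigma'}\Theta_{\sigma'\sigma}\Big)|\Xi_\sigma|=|\Xi_\sigma| .$$
The potential starts at $O(1)$, and predictions add $O(1)$ in total. So all these moves have total length $O(1)$.

At a message under consideration, both densities have first component $X^{(1)}\asymp I$, and $\Delta_\alpha^{-1}(\hat x-x^\circ_k)=\tau(X^{(1)})^{-1}X^{(2)}$. Thus $S_b>1$ forces a move of length at least $c/\tau$. Each period contains $O(\tau)$ such messages. ∎

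**Theorem 2.** Suppose that A1, A2 and A4 hold and $\delta=0$. For all sufficiently large $\tau$,
$$c\,e^{-2\tau/\nu}\le r\le e^{-2\tau/\nu+C\tau^{2/3}} .$$

*Proof:* Consider a node attaining $\nu$. After $m$ silent instants its divergence is at least $\frac\nu2\log(1+m)-C$, by (15) and the nonnegativity of the divergence in each block. This gives the lower bound.

For the upper bound, put
$$\beta=e^{\sqrt\tau},\qquad J=\lceil\tau^{C_1+5}\rceil,\qquad M_*=J^{\lceil3\sqrt\tau\rceil},$$
so that $\log(M_*\beta)=o(\tau^{2/3})$.

*Step 1: large noise seldom follows a message.* Call time $t$ *wild* if $|\zeta|^2>\tau^{2/3}$ for some $\zeta_{t,m}$ with $m\le T$, or for some noise vector of length one located in $(t,t+M_*\beta]$.

For $\alpha\le m<2\alpha$, (14) gives
$$|\zeta_{t,m}|\le C\Big|\Delta_\alpha^{-1}\sum_{j<m}A^{-j-1}w_{t+j}\Big| .$$
These are partial sums of independent symmetric vectors, and the sum for $m=2\alpha$ is Gaussian with bounded covariance. Apply Lévy's maximal inequality on each of the $O(\tau)$ dyadic ranges, and a union bound to the vectors of length one. This shows that $t$ is wild with probability at most $e^{-c\tau^{2/3}}$. Wildness of $t$ depends only on future noise, so it is independent of the number of messages sent at $t$.

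Order all messages by time and consensus step, breaking ties arbitrarily. Steps 2 and 3 prove the following.

**Claim.** Any $M_*+1$ consecutive messages, all sent at regular times that are not wild, span a time of at least $T_*=e^{2\tau/\nu-C\tau^{2/3}}$.

*Step 2: choice of a message.* Let $W$ be the span. We may assume $W<e^{2\tau}$. Give each message after the first the color $\lfloor\log_\beta(1+g)\rfloor$, where $g$ is the time since the preceding message. There are at most $\lceil3\sqrt\tau\rceil$ colors.

A sequence of $J^l$ items with $l$ ordered colors has a contiguous stretch whose highest color occurs at least $J$ times. Indeed, either the top color occurs $J$ times, or it is absent from one of $J$ equal parts, and induction applies. (This is the induction behind Brown's lemma [13].)

Take such a stretch, with highest color $\chi$ and first message at time $k_0$. Call its messages of color $\chi$ *heads*. All its times satisfy $1+k-k_0\le M_*\beta^{\chi+1}$.

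Put $\eta=\tau^{-C_1-1}$, and partition the values of $1+k-k_0$ into $O(\tau/\eta)$ geometric intervals of ratio $1+\eta$. One interval contains at least $c\tau^3$ heads. Let $k_1$ and $k_2$ be the first and last of their times. At most $NL$ messages share a time, so $k_2>k_1$, and hence
$$1+k_2-k_1\le3\eta(k_1-k_0). \tag{17}$$

From time $k_1$ onward, at most $2N$ stamp values below $k_1$ occur in each block, because old stamps are only copied. Discard a head if, in some block, its reference has such a stamp and one of the following holds:

- its local density has a larger stamp;
- the two stamps are equal and $S_b>1$.

The first alternative strictly raises the reference stamp, so it removes $O(1)$ heads. The second removes $O(\tau^2)$ heads, by Proposition 5. Some head remains. Let it be sent by node $i$ at time $k$.

*Step 3: the divergence of this message.* In a block whose reference stamp is below $k_1$, we have $\Lambda_b\le C$ and $S_b\le1$.

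In any other block, $\alpha\le\bar\alpha\le1+k-k_1$. The silence preceding the head gives $\bar\alpha\ge\beta^\chi$. It also gives $\alpha\ge\beta^\chi$ if $i$ is blind to $b$. By (15),
$$\Lambda_b\le\tfrac{\nu_b}2\log(1+W)+C\ \text{ if $i$ sees $b$},\qquad\Lambda_b\le C\log(M_*\beta)\ \text{ otherwise}.$$

To bound the surprise, apply (16) to the local and reference densities. Consider a term of depth at most $j_0$.

- Suppose its noise starts at or before $k_0$. Then some prediction on its path, possibly the one at $z$, has length at least $(k-k_0)/(j_0+1)$. By (17), $\rho_z\le3\eta(j_0+1)\le\tau^{-C_1}$.
- Suppose its noise starts after $k_0$ and has length at least two. Then it belongs to a reference, and starts at the time of one of the $M_*+1$ messages. That time is not wild, so $|\zeta_z|^2\le\tau^{2/3}$.
- Suppose its noise starts after $k_0$ and has length one. If $\chi=0$, then $|\zeta_z|^2\le\tau^{2/3}$, because $k_0$ is not wild. If the root has $\alpha\ge\beta$, then $\rho_z\le1/\beta\le\tau^{-C_1}$.

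Thus $|u_b|^2\le C\tau^{2/3}$ for both densities, except possibly for the local density when $\chi\ge1$ and $i$ sees $b$. In that case $\alpha=1$ and $\bar\alpha\ge\beta$, so regularity gives $\|\hat x_b-x_{k,b}\|^2_{\bar\Omega_b}\le C\tau^2/\beta\le1$. By (5), $S_b\le C\tau^{2/3}$ in every case.

The trace term in (1) is bounded, again by (5). Summing over blocks gives
$$\tau<D\le\tfrac\nu2\log(1+W)+C\tau^{2/3},$$
which proves the claim.

*Step 4: counting.* Split the $M(k)=\sum_iM_i(k)$ messages into consecutive groups of $M_*+1$. Each complete group spans at least $T_*$, or contains a message at a wild or irregular time. By Step 1,
$$\mathbb EM(k)\le(M_*+1)\Big(1+\frac k{T_*}+e^{-c\tau^{2/3}}\,\mathbb EM(k)+NLk\,e^{-c\tau^2}\Big).$$
For large $\tau$, $(M_*+1)e^{-c\tau^{2/3}}\le1/2$. Rearranging and dividing by $k$ proves the upper bound. ∎

The linear tracking model of [1] has two chains of length two, and each sensor sees one of them. With a block diagonal prior and $\delta=0$, Theorem 2 gives $\nu=4$ and $r=e^{-\tau/2+o(\tau)}$. If a single sensor measured both coordinates with independent noises, the rate would become $e^{-\tau/4+o(\tau)}$.

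## VI. Evaluation of the flattening step

Theorem 1 allows any fixed $\delta$. It fails for the growing value $\delta^*(\tau)$ required in [1].

Consider two mutually connected nodes, with all weights $1/2$, $L=1$, and
$$A=\operatorname{diag}(\sqrt{0.9},\sqrt{0.9},a),\qquad Q=0.1I,\qquad P_0=H^1=R^1=I,\qquad H^2=0 .$$

**Theorem 3.** In this example, for all sufficiently large $\tau$ and every $\delta\ge\delta^*(\tau)$,
$$r\ge\frac{c}{\log(1+\delta)},$$
where $c>0$ is absolute. In particular, $r\ge c'/\log\tau$ for $\delta=\delta^*(\tau)$. For $\delta=0$, instead, $r\asymp1/\tau$ if $|a|>1$, and $r\le Ce^{-c\tau}$ if $|a|<1$.

*Proof:* The statements for $\delta=0$ follow from Theorem 1 and Proposition 4.

Let $\lambda=1+\delta>2\tau$. All covariances are diagonal, with equal first two entries, and we consider these entries. The reference variance $s_k$ of node 1 is at most one. Consequently all variances at node 2 are at most $2\lambda$. Let $\omega_k\le10$ be the local information of node 2 before fusion.

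Suppose that neither node transmits from time $k_0$ through $k_0+j$. During this interval,
$$s_k\ge1-0.9^{\,k-k_0+1},\qquad\omega_{k+1}\le\frac59\Big(\omega_k+\frac1{\lambda s_k}\Big).$$
The limiting recursion has fixed point $5/(4\lambda)$. Hence $\omega_{k_0+j}\le1.3/\lambda$ once $j\ge C_2\log\lambda$, for an absolute constant $C_2$. After enlarging $C_2$, the reference variance of node 2 is then at most $1+2\lambda\,0.9^j\le1.1$.

The ratio $x$ of reference information to local information at node 2 therefore satisfies $x\ge\lambda/1.43>4\tau/3$. The first two coordinates contribute at least $x-1-\log x$ to its divergence. This exceeds $\tau$ for large $\tau$, a contradiction. So, on every realization, a message is sent within every $O(\log\lambda)$ instants. ∎

The mechanism is that prediction contracts the relay's reference toward the stationary law, while flattening keeps its local density diffuse. The relay is then triggered by its own loss of confidence, without having received anything new.

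## VII. Conclusion

The large-threshold communication cost of the event-triggered distributed Bayes filter has been analyzed for collectively observable linear-Gaussian systems on strongly connected networks. For unstable systems satisfying A3, with fixed flattening, every node sends $h$ nats per unit time to leading order. For the kinematic models of A4, without flattening, the message rate has the exact exponent $2/\nu$. The flattening prescribed in [1] is not needed for mean-square boundedness and can be very costly.

The results are asymptotic, and their constants have not been optimized. Three questions remain open: (1) whether $\tau r_i$ converges when $\kappa_i>1$, where Theorem 1 only places its limit points in $[h/\kappa_i,h]$; (2) the rate for unit-circle modes not covered by Theorems 1 and 2; (3) the nonlinear case.

## References

[1] G. Battistelli, L. Chisci, L. Gao, and D. Selvi, "Event-triggered distributed Bayes filter," arXiv:1902.09825, 2019.

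[2] G. Battistelli and L. Chisci, "Kullback-Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, pp. 707-718, 2014.

[3] G. Battistelli, L. Chisci, and D. Selvi, "A distributed Kalman filter with event-triggered communication and guaranteed stability," *Automatica*, vol. 93, pp. 75-82, 2018.

[4] D. Ghion and M. Zorzi, "Robust distributed Kalman filtering with event-triggered communication," arXiv:2209.04219, 2022.

[5] J. W. Marck and J. Sijs, "Relevant sampling applied to event-based state-estimation," *Proc. SENSORCOMM*, 2010.

[6] S. Weerakkody, Y. Mo, B. Sinopoli, D. Han, and L. Shi, "Multi-sensor scheduling for state estimation with event-based, stochastic triggers," arXiv:1502.03068, 2015.

[7] X. He, C. Hu, Y. Hong, L. Shi, and H. Fang, "Distributed Kalman filters with state equality constraints: Time-based and event-triggered communications," arXiv:1711.05010, 2017.

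[8] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," arXiv:2103.06035, 2021.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, pp. 413-436, 2004.

[10] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[11] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[12] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," *Proc. FOCS*, 2006.

[13] T. C. Brown, "An interesting combinatorial method in the theory of locally finite semigroups," *Pacific J. Math.*, vol. 36, pp. 285-289, 1971.
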